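\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{Assum}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\title{Exact Minimax Risk and Asymptotic Equivalence for Regression Driven by Fractional Brownian Motion at Random Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an equispaced grid, long-memory noise slows down nonparametric regression. We show that this loss disappears when the errors are increments of fractional Brownian motion (fBm) over the gaps of a renewal process. The covariate is a second, independent fBm. For every non-constant gap law with finite mean, we find the pointwise minimax rate, an explicit estimator attaining it, and the exact first-order behavior of the minimax risk. If the gaps have a finite inverse moment of order $2H$, where $H>1/2$ is the Hurst index of the noise, the risk is that of a white noise model with an effective Fisher information. Under further moment and smoothness conditions, the whole experiment is then asymptotically equivalent, in Le Cam's sense, to regression with i.i.d.\ errors. If the inverse moment is infinite, the rate is faster than with i.i.d.\ errors. For Poisson sampling and smoothness $\beta$, the mean squared error has order $N^{-2\beta H/(\beta+H)}$ and its limit is governed by a stable random measure. The weighted Nadaraya--Watson estimator previously proposed for this model misses these rates by a power of $N$.
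\end{abstract}

\section{Introduction}

Kernel regression on a nonstationary covariate is governed by the local time of that covariate (Karlsen et al., 2007; Wang and Phillips, 2009). The case in which both the covariate and the noise are built from fractional Brownian motion (fBm) was studied on a regular grid by Bourguin and Tudor (2012) and Sued et al.\ (2013).

Long memory in the noise usually has a price. It lowers the optimal rate under an equispaced design (Hall and Hart, 1990), where the experiment is asymptotically equivalent to one driven by fractional noise (Schmidt-Hieber, 2014). Under an i.i.d.\ design, the rate is the worse of the classical rate and the rate for estimating a constant (Yang, 2001). Nor does renewal sampling with finite mean shorten the memory of a stationary process (Philippe and Viano, 2010; Ould Haye and Philippe, 2024).

Araya et al.\ (2023) considered errors that are fBm increments over renewal gaps and proved consistency of least squares for a linear trend. Roa, Slaoui and Torres (2026) introduced the nonparametric version with an fBm covariate. They studied bandwidth conditions for the consistency of a Nadaraya--Watson estimator weighted by the gaps (wN-W), and compared random and regular sampling by simulation. Their work leaves open how accurately the regression function can be estimated, and whether random times help or hurt.

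We answer both questions. Random times remove the cost of long memory, and the minimax risk agrees to first order with that of a model with independent errors. The reason is that the slowly varying part of the noise enters an observation in proportion to the length of its gap, while the signal does not. Unequal gaps therefore separate the two. Very short gaps also give nearly noiseless observations, and under Poisson sampling these dominate.

That randomized contrasts resist long memory is known in linear models (K\"unsch et al., 1993; Robinson and Hidalgo, 1997), and our explicit estimator uses this idea. The exact results require more, namely control of the inverse covariance matrix of fBm increments on a random grid. We enclose it between two block-diagonal matrices and prove that the two bounds meet. The enclosure is a Dirichlet--Neumann bracketing, based on the representation of fBm by random intervals (see Kaj and Taqqu, 2008). The use of subadditivity comes from stochastic homogenization (Dal Maso and Modica, 1986), as does the iteration over scales that gives a rate (Armstrong and Smart, 2016). On the statistical side we use the rescaling of Donoho and Low (1992), and approximation by step functions and projections as in Brown and Low (1996) and Rei\ss{} (2008).

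Section~\ref{prelim} describes the model and the assumptions. Section~\ref{main} states the two theorems and the supporting results, and Section~\ref{proofs} proves them. Section~\ref{examples} works out the rates for common sampling schemes.

\section{Preliminaries}\label{prelim}

\subsection{The Model and Random Times}

Let $X=B^{H_1}$ and $B^{H_2}$ be standard fBms with $0<H_1<1$ and $1/2<H_2<1$, and write $H=H_2$. Let $\xi,\xi_0,\xi_1,\dots$ be i.i.d.\ and strictly positive. The two fBms and this sequence are independent. Put
\[
S_i=\xi_0+\dots+\xi_{i-1},\qquad \tau_i=S_i/N,\qquad n=\#\{i\ge0:\tau_i\le1\}.
\]
For $0\le i<n$ we observe the gap $\xi_i$, the covariate $X_{\tau_i}$ and
\begin{equation}\label{model}
Y_i=r(X_{\tau_i})+e_i,\qquad e_i=N^{H}\big(B^{H}_{\tau_{i+1}}-B^{H}_{\tau_i}\big).
\end{equation}
Up to a constant noise level, this is the model of Roa et al.\ (2026) with gaps from a scale family, as in their exponential example. They also allow the shape of the gap law to vary with $N$, which we do not.

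Let $\cF_i=\sigma(X,\xi_0,\dots,\xi_{i-1})$ and let $\mathcal D=\cF_\infty$ be the design. Then $X_{\tau_i}$ and $\{i<n\}$ are $\cF_i$-measurable, and $\xi_i$ is independent of $\cF_i$. We use the following standard facts.
\begin{enumerate}
\item[(P1)] For each $\gamma<H_1$, $X$ is $\gamma$-H\"older on $[0,1]$ with an a.s.\ finite constant $W$. Its occupation measure on $[0,1]$ has a continuous density, and $\det\mathrm{Cov}(X_s,X_t)\ge c\,s^{2H_1}(t-s)^{2H_1}$ for $s<t$ (Berman, 1973; see also Bourguin and Tudor, 2012).
\item[(P2)] The expected number of points $S_i$ in an interval of length one is bounded. Hence $\E n^2\le CN^2$.
\end{enumerate}
Constants $c,C>0$ may change from line to line and never depend on $N$.

\subsection{The Noise Structure}

Given $\mathcal D$, the vector $(e_0,\dots,e_{m-1})$ is centered Gaussian. Call its covariance matrix $\Sigma_m$, and put $\Sigma=\Sigma_n$. For $w\in\R^m$, let $\varphi_w$ equal $w_i$ on $[S_i,S_{i+1})$ and zero elsewhere, and let $\Phi(t)=\int_{-\infty}^t\varphi_w$. Then
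\begin{equation}\label{energy}
w^\top\Sigma_mw=H(2H-1)\iint\frac{\varphi_w(u)\varphi_w(u')}{|u-u'|^{2-2H}}\,du\,du'
=c_H\iint_{s<t}\frac{(\Phi(t)-\Phi(s))^2}{(t-s)^{4-2H}}\,ds\,dt,
\end{equation}
where $c_H=H(2H-1)(2-2H)(3-2H)$. The second equality follows by expanding the square and integrating over $s<u\wedge u'$ and $t>u\vee u'$.

A \emph{form} is a nonnegative quadratic form $Q(f)=|\mathsf Af|^2$, with $\mathsf A$ a linear map into a Hilbert space. It defines the Gaussian experiment in which $\mathsf Af$ is observed in standard white noise. Given $\mathcal D$, model \eqref{model} has the form $v^\top\Sigma^{-1}v$, where $v_i=r(X_{\tau_i})$. We recall two facts.
\begin{enumerate}
\item[(G1)] If $Q\le Q'$, the experiment $Q$ is obtained from $Q'$ by applying a contraction and adding independent Gaussian noise.
\item[(G2)] The total variation distance between the laws under $f$ and $f'$ is at most $Q(f-f')^{1/2}$. It stays away from one when $Q(f-f')$ is bounded.
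\end{enumerate}

\subsection{Assumptions}

\begin{Assum}[Random gaps]\label{A1}
$\E\xi=1$, and $\xi$ is not constant.
\end{Assum}

\begin{Assum}[Regression function]\label{A2}
For some $\beta,M>0$, the function $r$ lies in $\cH(\beta,M)=\{f:[f]\le M\}$, where $\ell=\lceil\beta\rceil-1$ and $[f]=\sup_{u\ne u'}|f^{(\ell)}(u)-f^{(\ell)}(u')|/|u-u'|^{\beta-\ell}$.
\end{Assum}

\begin{Assum}[For exact constants]\label{A3}
$(2\beta+1)H_1>1$.
\end{Assum}

In the range $H_1>1/2$ of Roa et al.\ (2026), Assumption~\ref{A3} holds for all $\beta\ge1/2$.

Fix $x\in\R$ and let $L$ be the local time of $X$ at $x$ up to time one. The law of the design does not involve $r$, so we study the conditional minimax risk
\[
R_N=\inf_{\hat r}\sup_{r\in\cH(\beta,M)}\E\big[(\hat r-r(x))^2\mid\mathcal D\big].
\]
Estimators may depend on $\beta$, $M$, $H$ and the gap law. We write $R_N^{\rm ind}$ for the same risk when the $e_i$ are replaced by conditionally independent Gaussian errors with the same variances $\xi_i^{2H}$.

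\begin{rem}
All limits concerning estimation at $x$ are taken under $\PP(\,\cdot\mid L>0)$, which is well defined since $\E L>0$. Some such restriction is needed even for consistency. If $x\ne0$, the path avoids a neighborhood of $x$ with positive probability.
\end{rem}

For a locally finite measure $\mu$ on $\R$, consider observing $f(u)\mu(du)$ plus a Gaussian white noise with variance measure $\mu$. Let $\rho(\mu)$ be the minimax mean squared error for $f(0)$ over $\cH(\beta,M)$ in this experiment. Thus $\rho(du)$ is the classical white noise constant. For $0<\alpha<1$, let $\Lambda_\alpha=\sum_ky_k\delta_{u_k}$ be the stable random measure built from a Poisson process $(u_k,y_k)$ on $\R\times(0,\infty)$ with intensity $\alpha y^{-1-\alpha}du\,dy$. In the experiment $\Lambda_\alpha$, the values $f(u_k)$ are observed with independent errors of variances $1/y_k$.

\section{Main Results}\label{main}

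Let $h=h_N$ be the unique solution of
\begin{equation}\label{h}
Nh\;\E\big[1\wedge h^{2\beta}\xi^{-2H}\big]=1 .
\end{equation}
Then $h\to0$, $Nh\to\infty$ and, by monotone convergence, $Nh^{2\beta+1}\to c_0:=1/\E\xi^{-2H}\in[0,\infty)$.

The wN-W estimator weights $Y_i$ by $\xi_i$. We use instead a weight that is \emph{orthogonal} to $\xi_i$. Choose $u_0<u_1\le u_2$ with $\PP(\xi\le u_0)>0$ and $\PP(u_1\le\xi\le u_2)>0$, and set
\[
g=g_+-g_-,\qquad g_+(u)=(1\wedge h^{2\beta}u^{-2H})\,\ind_{\{u\le u_0\}},\qquad g_-(u)=c_N\,\ind_{\{u_1\le u\le u_2\}},
\]
where $c_N$ is fixed by $\E[\xi g(\xi)]=0$. Let $K\not\equiv0$ be continuous and supported in $[-1,1]$, with $0\le K\le1$. Put $U_i=(X_{\tau_i}-x)/h$. For an integer $A\ge1$, let $z_i=(1,U_i/A,\dots,(U_i/A)^\ell)^\top$ and
\begin{equation}\label{est}
\mathbf G_A=\sum_{i<n}K(U_i/A)g(\xi_i)z_iz_i^\top,\qquad
\hat\vartheta_A=\mathbf G_A^{-1}\sum_{i<n}K(U_i/A)g(\xi_i)z_iY_i .
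\end{equation}
Let $\hat A$ be the least $A$ with $\mathbf G_A\ge\mathrm{Id}$. The estimator $\hat r_N(x)$ is the first coordinate of $\hat\vartheta_{\hat A}$, or zero if there is no such $A$.

The \emph{effective Fisher information} is
\begin{equation}\label{I}
I=\lim_{m\to\infty}m^{-1}\,\E\big[\one^\top\Sigma_m^{-1}\one\big],\qquad \one=(1,\dots,1)^\top .
\end{equation}
It is infinite when $\E\xi^{-2H}=\infty$, because $\one^\top\Sigma_m^{-1}\one\ge\xi_0^{-2H}$.

\begin{thm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and in parts (ii) and (iii) also Assumption \ref{A3}.
\begin{enumerate}
\item[(i)] Both $R_N/h^{2\beta}$ and its reciprocal are bounded in probability. The maximal conditional risk of $\hat r_N(x)$ is $O_\PP(h^{2\beta})$.
\item[(ii)] If $\E\xi^{-2H}<\infty$, the limit \eqref{I} exists, $0<I<\infty$, and
\[
(INL)^{2\beta/(2\beta+1)}R_N\longrightarrow\rho(du)\quad\text{in probability.}
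\]
\item[(iii)] If $\E\xi^{-2H}=\infty$, then $R_N/R_N^{\rm ind}\to1$ in probability. If moreover $\PP(\xi\le u)\sim c_\xi u^\theta$ as $u\downarrow0$, with $0<\theta<2H$, then
\[
(c_\xi NL)^{2\beta H/(\beta\theta+H)}R_N\longrightarrow\rho(\Lambda_{\theta/(2H)})\quad\text{in law.}
\]
\end{enumerate}
\end{thm}

Thus the rate does not depend on $H_1$. It is never slower than the i.i.d.\ rate, and it is faster exactly when $\E\xi^{-2H}=\infty$.

The second theorem concerns all decision problems at once and involves no conditioning on $L$. Let $\cE_N$ be the experiment \eqref{model}. Let $\cW_N(c)$ be the experiment with the same design and i.i.d.\ Gaussian errors of variance $1/c$, independent of the design. The deficiency $\delta(\cE,\cE')$ is the infimum, over randomizations of $\cE$, of the largest total variation error in reproducing $\cE'$. Two sequences are asymptotically equivalent if both deficiencies tend to zero.

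\begin{thm}\label{T2}
Let Assumption \ref{A1} hold, with $H_1>1/2$ and $\E\xi^2<\infty$.
\begin{enumerate}
\item[(i)] On $\cH(1,M)$, $\delta(\cE_N,\cW_N(c))\to0$ for every $0<c<I$.
\item[(ii)] Suppose that $1/\xi$ has all moments. On $\cH(1,M)$, $\delta(\cW_N(c),\cE_N)\to0$ for every $c>I$. Moreover, there is a finite $\beta_0=\beta_0(H_1,H_2)$ such that $\cE_N$ and $\cW_N(I)$ are asymptotically equivalent on $\cH(1,M)\cap\cH(\beta,M)$ for every $\beta>\beta_0$.
\end{enumerate}
\end{thm}

We do not determine the smallest possible $\beta_0$. The next result shows what is lost by sampling on a grid, or by weighting with the gaps.

\begin{prop}\label{slow}
Let $H_1>1/2$ and let Assumptions \ref{A2} and \ref{A3} hold. Put
\[
s_*=\frac{4\beta(1-H)}{2\beta+\nu},\qquad \nu=\max\Big(0,\,1-\frac{2H-1}{H_1}\Big).
\]
Then $s_*<2\beta/(2\beta+1)$, and the following hold in probability for every $s>s_*$.
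\begin{enumerate}
\item[(a)] If $\xi\equiv1$, then $N^sR_N\to\infty$.
\item[(b)] Let $\E\xi=1$, $0<a<1$ and $K_i=K(N^a(X_{\tau_i}-x))$. Then $N^s$ times the maximal conditional risk of the wN-W estimator $\sum\xi_iK_iY_i/\sum\xi_iK_i$ tends to infinity.
\end{enumerate}
\end{prop}

To prove Theorem~\ref{T1} we rescale. The substitution $r(y)=h^\beta f((y-x)/h)$ preserves $\cH(\beta,M)$. Put
\[
v_f=(f(U_i))_{i<n},\qquad Q_N(f)=h^{2\beta}v_f^\top\Sigma^{-1}v_f,\qquad \lambda_i=h^{2\beta}\xi_i^{-2H}.
\]
Writing $\rho(Q)$ for the minimax risk for $f(0)$ in the experiment $Q$, we have $R_N=h^{2\beta}\rho(Q_N)$ and $R_N^{\rm ind}=h^{2\beta}\rho(\sum_{i<n}\lambda_i\delta_{U_i})$.

Let $p_f$ be the Taylor polynomial of $f$ at zero of degree $\ell$, and let $|p|$ be the largest absolute coefficient of a polynomial $p$. Put $\|f\|=|p_f|+[f]$ and $\|Q\|=\sup_{\|f\|\le1}Q(f)$. By Taylor's formula,
\begin{equation}\label{growth}
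|f^{(k)}(u)|\le C\|f\|(1+|u|)^{\beta-k},\qquad 0\le k\le\ell .
\end{equation}
A \emph{cut-off} is a smooth compactly supported function $\chi:\R\to[0,1]$. We write $Q^\chi(f)=Q(\chi f)$, and identify $\chi^2\mu$ with the form $\int\chi^2f^2d\mu$. For random forms, $Q_N\preceq Q_N'$ means that for each $\eps>0$ there are forms $E_N$ with
\[
Q_N\le(1+\eps)Q_N'+E_N,\qquad \limsup_N\PP(\|E_N\|>\eps)\le\eps .
\]
This relation is transitive. The central step is the following decoupling.

\begin{prop}\label{decouple}
Let Assumptions \ref{A1}--\ref{A3} hold. Put $\mu_N=c_0IL\,du$ if $\E\xi^{-2H}<\infty$, and $\mu_N=\sum_{i<n}\lambda_i\delta_{U_i}$ otherwise. Then
\begin{equation}\label{sandwich}
Q_N^\chi\preceq\chi^2\mu_N\preceq Q_N\qquad\text{for every cut-off }\chi .
\end{equation}
\end{prop}

These results rest on six lemmas. The first two concern the design and the estimator.

\begin{lem}\label{design}
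Let $\E\xi=1$, where $\xi$ may be constant. Define $U_i$ with any $h\to0$ such that $Nh\to\infty$.
\begin{enumerate}
\item[(a)] Let $A>0$ and $k\ge0$. If $\psi_i\ge0$ is a function of $(\xi_j)_{j\ge i-k}$, then
\[
\E\sum_{i<n}\psi_i\ind_{\{|U_i|\le A\}}\le C(1+k+ANh)\sup_i\E\psi_i .
\]
\item[(b)] Let $m\ge1$, $\phi\in C_c(\R)$, and let $\zeta_j=\zeta(\xi_{jm},\dots,\xi_{jm+m-1})$ be integrable. Then
\[
\frac m{Nh}\sum_{j:\,jm<n}\zeta_j\,\phi(U_{jm})\longrightarrow L\;\E\zeta_0\int\phi\quad\text{in probability.}
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{weights}
Let $g$ be bounded and vanish outside $(0,D]$, with $\E[\xi g(\xi)]=0$. Let $k_i$ be $\cF_i$-measurable with $|k_i|\le1$. Writing $g$ for $g(\xi)$ inside expectations,
\[
\E\Big(\sum_{i<n}k_ig(\xi_i)e_i\Big)^2\le C_D\Big(\E[g^2\xi^{2H}]+\E[|g|\xi]\,\E[|g|\xi^{2H-1}]\Big)\,\E\sum_{i<n}|k_i| .
\]
\end{lem}

The next three lemmas concern $\Sigma^{-1}$. A \emph{block} $b$ is a set of consecutive indices. Its gaps fill an interval $[a,a']=\bigcup_{i\in b}[S_i,S_{i+1}]$. For $w\in\R^b$, with $\Phi(t)=\int_a^t\varphi_w$, put
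\begin{align*}
\cN_b(w)&=c_H\iint_{a<s<t<a'}(\Phi(t)-\Phi(s))^2(t-s)^{2H-4}\,ds\,dt,\\
\cB_b(w)&=\frac{2c_H}{3-2H}\int_a^{a'}\Phi(t)^2\big[(t-a)^{2H-3}+(a'-t)^{2H-3}\big]\,dt .
\end{align*}
Note that $\cB_b(w)$ is finite exactly when $\Phi(a')=\sum_{i\in b}w_i\xi_i=0$. Define the forms
\[
q_b^+(v)=\sup_{w\in\R^b}\{2\langle v,w\rangle-\cN_b(w)\},\qquad
q_b^-(v)=\sup_{w\in\R^b}\{2\langle v,w\rangle-\cN_b(w)-\cB_b(w)\}.
\]
They depend only on the gaps and coordinates in $b$. Let $J_b^\pm=q_b^\pm(\one)$, written $J_m^\pm$ when $b=\{0,\dots,m-1\}$. Put $\kappa=(1-H)(3-2H)$.

\begin{lem}\label{bracket}
For arbitrary positive gaps and every partition of $\{0,\dots,m-1\}$ into blocks,
\[
\sum_bq_b^-(v)\le v^\top\Sigma_m^{-1}v\le\sum_bq_b^+(v).
\]
Splitting a block can only increase the right side. In particular, $q_b^+(v)\le\kappa^{-1}\sum_{i\in b}\xi_i^{-2H}v_i^2$.
\end{lem}

\begin{lem}\label{close}
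Let Assumption \ref{A1} hold with $\E\xi^{-2H}<\infty$. Then \eqref{I} exists, $0<I<\infty$, and $\E J_m^-/m\le I\le\E J_m^+/m$, with both bounds tending to $I$. If also $\E\xi^2+\E\xi^{-4H}<\infty$, then $|\E J_m^\pm/m-I|\le Cm^{-\eta}$ for $m$ a power of three, where $\eta\in(0,1/4]$ depends only on $H$.
\end{lem}

\begin{lem}\label{short}
Given $\eps>0$ and $D>1$, there are $\delta\in(0,1/D)$ and $C$ with the following property. If $b=\{j-1,j,j+1\}$, $\xi_j\le\delta$ and $\xi_{j\pm1}\in[1/D,D]$, then
\[
q_b^+(v)\le(1+\eps)\xi_j^{-2H}v_j^2+C(v_{j-1}^2+v_{j+1}^2),\qquad
\xi_j^{-2H}v_j^2\le(1+\eps)q_b^-(v)+Cv_{j+1}^2 .
\]
\end{lem}

The last lemma passes from forms to risks. A sequence of random experiments \emph{has a pilot} if there are estimators $\hat p$ of $p_f$ such that the conditional fourth moment of $|\hat p-p_f|$, maximized over $\cH(\beta,M)$, is $O_\PP(1)$.

\begin{lem}\label{compare}
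\begin{enumerate}
\item[(a)] Let $\nu_N,\nu$ be random locally finite measures with $\int\phi\,d\nu_N\to\int\phi\,d\nu$ in probability for all $\phi\in C_c(\R)$. Then $\chi^2\nu_N\preceq\chi^2\nu\preceq\chi^2\nu_N$ for every cut-off $\chi$.
\item[(b)] Let $Q_N$ be any random forms and $\mu_N$ any random locally finite measures satisfying \eqref{sandwich}. If both sequences have pilots, then $\rho(Q_N)-\rho(\mu_N)\to0$ in probability.
\end{enumerate}
\end{lem}

\section{Proofs of Lemmas, Propositions and Main Theorems}\label{proofs}

\subsection*{Proof of Lemma \ref{design}}

(a) Let $\pi(t)=1\wedge Aht^{-H_1}$ on $[0,1]$ and $\pi(t)=0$ for $t>1$. Given the gaps, the event $\{i<n,\ |U_i|\le A\}$ has probability at most $\pi(\tau_i)\le\pi(\tau_{(i-k)\vee0})$. The last variable is independent of $\psi_i$. By (P2) and the monotonicity of $\pi$, for $0<\delta\le1$,
\begin{equation}\label{pi}
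\E\sum_{\tau_i\le\delta}\pi(\tau_i)\le C\sum_{0\le j\le N\delta}\pi(j/N)\le C\big(1+ANh\,\delta^{1-H_1}\big).
\end{equation}
Taking $\delta=1$ proves (a).

(b) By (a) and truncation, we may assume that $\zeta$ is bounded. Then $\sum_{jm<n}(\zeta_j-\E\zeta_0)\phi(U_{jm})$ is a sum of martingale differences with variance $O(Nh)$. So we may take $\zeta=1$.

Put $\phi_\eps(y)=\eps^{-1}\phi((y-x)/\eps)$. For fixed $\eps$, the law of large numbers gives
\[
\frac mN\sum_{jm<n}\phi_\eps(X_{\tau_{jm}})\longrightarrow\int_0^1\phi_\eps(X_t)\,dt\quad\text{a.s.},
\]
and this limit tends to $L\int\phi$ as $\eps\to0$. It remains to control $N^{-1}\sum_{jm<n}d(X_{\tau_{jm}})$, where $d=\phi_h-\phi_\eps$ and $h\le\eps$. The function $d$ has integral zero and bounded $L^1$ norm. It is bounded by $C/h$ and supported within $C\eps$ of $x$.

Take $A=1$ in $\pi$ and fix $\delta$. Since $\E|d(X_s)|\le C\pi(s)/h$, by \eqref{pi} the terms with $\tau_{jm}\le\delta$ have $L^1$ norm at most $C((Nh)^{-1}+\delta^{1-H_1})$.

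For the other terms we compute the second moment, a sum over pairs of times $\delta<s\le t\le1$. For large $N$, (P1) gives $\E|d(X_s)d(X_t)|\le C\pi(s)\pi(t-s)/h^2$. Applying \eqref{pi} twice, the pairs with $t-s\le\delta$ contribute at most $C((Nh)^{-1}+\delta^{1-H_1})$. When $t-s>\delta$, the densities of $(X_s,X_t)$ are uniformly Lipschitz, so $|\E[d(X_s)d(X_t)]|\le C_\delta\eps$. By (P2), these pairs contribute at most $C_\delta\eps$. Let $N\to\infty$, then $\eps\to0$, then $\delta\to0$. \qed

\subsection*{Proof of Lemma \ref{weights}}

Set $k_i=0$ for $i\ge n$. The diagonal terms sum to at most $\E[g^2\xi^{2H}]\,\E\sum|k_i|$. For $i<j$, put $d_{ij}=S_j-S_{i+1}$. The conditional covariance of $e_i$ and $e_j$ is
\[
\Sigma_{ij}=\int_0^{\xi_j}\psi_i(d_{ij}+t)\,dt,\qquad \psi_i(d)=H\big((d+\xi_i)^{2H-1}-d^{2H-1}\big),
\]
and $\psi_i$ is positive and decreasing. Because $\E[\xi g(\xi)]=0$, we may subtract $\xi_j\psi_i(d_{ij})$ from $\Sigma_{ij}$ to obtain
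\[
\big|\E[g(\xi_j)\Sigma_{ij}\mid\cF_j]\big|\le\E[|g|\xi]\,\big(\psi_i(d_{ij})-\psi_i(d_{ij}+D)\big).
\]
The sequence $(d_{ij})_{j>i}$ is a renewal process independent of $\cF_{i+1}$. By (P2), given $\cF_{i+1}$, the last bracket summed over $j>i$ has expectation at most
\[
C_D\sum_{l\ge0}\big(\psi_i(lD)-\psi_i((l+2)D)\big)\le2C_D\psi_i(0)=2C_DH\xi_i^{2H-1}.
\]
Use $|k_j|\le1$, multiply by $|k_ig(\xi_i)|$, take expectations and sum over $i$. \qed

\subsection*{Proof of Lemma \ref{bracket}}

Discarding from \eqref{energy} the pairs $(s,t)$ that do not lie in a common block gives $w^\top\Sigma_mw\ge\sum_b\cN_b(w)$. For the same reason, splitting a block decreases $\sum_b\cN_b(w)$. If $\Phi$ has constant slope $p$ on an interval of length $T$, the pairs in that interval contribute
\begin{equation}\label{slope}
c_Hp^2\iint_{0<s<t<T}(t-s)^{2H-2}\,ds\,dt=\kappa p^2T^{2H}.
\end{equation}
So $\cN_b(w)\ge\kappa\sum_{i\in b}\xi_i^{2H}w_i^2$. All the upper bounds now follow from $v^\top\Sigma_m^{-1}v=\sup_w\{2\langle v,w\rangle-w^\top\Sigma_mw\}$.

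For the lower bound, restrict this supremum to those $w$ for which $\Phi$ vanishes at all block endpoints. For pairs not in a common block, use $(\Phi(t)-\Phi(s))^2\le2\Phi(t)^2+2\Phi(s)^2$ and integrate out the other variable. This gives $w^\top\Sigma_mw\le\sum_b(\cN_b(w)+\cB_b(w))$. \qed

\subsection*{Proof of Lemma \ref{close}}

By Lemma~\ref{bracket}, the sequence $\E J_m^+$ is finite and subadditive. Let $I=\lim\E J_m^+/m=\inf\E J_m^+/m$ and $a_m=\E J_m^+/m-I\ge0$. The same lemma gives $k\,\E J_m^-\le\E J_{km}^+$, so $\E J_m^-\le mI$. If $\xi_0\ne\xi_1$, a suitable multiple of $w=(\xi_1,-\xi_0)$ shows that $J_2^->0$. Hence $I>0$. We must show that $\E(J_m^+-J_m^-)=o(m)$, which will also identify $I$ with \eqref{I}.

\medskip\noindent\textbf{I. A Hardy inequality across an endpoint.}
Let $\Psi$ be Lipschitz on $[-T_-,T_+]$, with $\Psi(0)=0$ and $1/4\le T_-/T_+\le4$. Put
\[
A_\pm=\int_0^{T_\pm}\Psi(\pm t)^2t^{2H-3}\,dt<\infty,\qquad
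G_0=\int_0^{T_-}\!\!\int_0^{T_+}\frac{(\Psi(t)-\Psi(-s))^2}{(t+s)^{4-2H}}\,dt\,ds .
\]
Fix $\delta\le1/8$ with $2(2\delta)^{2-2H}\le1/2$. Multiply the inequality
\[
\Psi(t)^2\le2(\Psi(t)-\Psi(-ut))^2+2\Psi(-ut)^2
\]
by $t^{2H-3}$, integrate over $t\in(0,T_+)$, and average over $u\in[\delta,2\delta]$. The substitution $s=ut$ in both terms gives $A_+\le16G_0/\delta+A_-/2$. Adding the symmetric bound,
\begin{equation}\label{hardy}
A_++A_-\le64\,G_0/\delta .
\end{equation}

\medskip\noindent\textbf{II. Comparison of two scales.}
In this step the constants depend only on $H$. Let $b_1,b_2,b_3$ be consecutive blocks of $m$ indices, with union $b$. Let $w$ and $w^{(k)}$ be the maximizers defining $J_b^+$ and $J_{b_k}^+$. Completing the square,
\begin{equation}\label{square}
2\langle\one,u\rangle-\cN_{b_k}(u)=J_{b_k}^+-\cN_{b_k}(u-w^{(k)}),\qquad u\in\R^{b_k}.
\end{equation}
Let $G\ge0$ be the part of $\cN_b(w)$ that comes from pairs in different $b_k$. Applying \eqref{square} to the restrictions of $w$,
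\[
\Delta:=\sum_kJ_{b_k}^+-J_b^+=G+\sum_k\cN_{b_k}(w-w^{(k)}).
\]
Work on the event $\Omega_m$ that the three intervals have lengths in $[m/2,2m]$. Let $[a,a']$ be the middle interval and $\Phi$ the primitive of $\varphi_w$. Put $T=a'-a$ and $d=\Phi(a')-\Phi(a)$. By \eqref{hardy} at $a$ and at $a'$,
\[
\mathcal A:=\int_a^{a'}\Big[\frac{(\Phi(t)-\Phi(a))^2}{(t-a)^{3-2H}}+\frac{(\Phi(t)-\Phi(a'))^2}{(a'-t)^{3-2H}}\Big]dt\le CG\le C\Delta .
\]
The integrand is at least $d^2T^{2H-3}/2$, so $d^2T^{2H-2}\le2\mathcal A$.

Now set $\tilde w=w-(d/T)\one$ on $b_2$. Its primitive is
\[
\Phi(t)-\Phi(a)-d(t-a)/T=\Phi(t)-\Phi(a')+d(a'-t)/T .
\]
Using one expression for each term of $\cB_{b_2}$ gives $\cB_{b_2}(\tilde w)\le C(\mathcal A+d^2T^{2H-2})\le C\Delta$. By \eqref{slope},
\[
\cN_{b_2}(\tilde w-w^{(2)})\le2\Delta+2\kappa d^2T^{2H-2}\le C\Delta .
\]
Inserting $\tilde w$ in the definition of $J_{b_2}^-$ and using \eqref{square}, we get $J_{b_2}^-\ge J_{b_2}^+-C\Delta$ on $\Omega_m$. Since $\E\Delta=3m(a_m-a_{3m})$, there is $C_1=C_1(H)>1$ with
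\begin{equation}\label{iterate}
a_m\le m^{-1}\E(J_m^+-J_m^-)\le C_1(a_m-a_{3m})+\E\big[m^{-1}J_{b_2}^+\ind_{\Omega_m^c}\big].
\end{equation}

\medskip\noindent\textbf{III. Conclusion.}
The variables $J_m^+/m\le\kappa^{-1}m^{-1}\sum_{i<m}\xi_i^{-2H}$ are uniformly integrable, and $\PP(\Omega_m^c)\to0$. So the right side of \eqref{iterate} tends to zero.

Under the extra moment conditions, the Chebyshev and Cauchy--Schwarz inequalities bound its last term by $Cm^{-1/2}$. Then $a_{3m}\le(1-1/C_1)a_m+Cm^{-1/2}$. Choose $\eta\in(0,1/4]$ with $3^{-\eta}>1-1/C_1$. Induction gives $a_m\le Cm^{-\eta}$ along the powers of three, and \eqref{iterate} transfers this bound to $J_m^-$. \qed

\subsection*{Proof of Lemma \ref{short}}

Write $z=\xi_j\le1$, and let $u,u^\pm$ be the unit vectors at $j$ and $j\pm1$. Their primitives are nondecreasing. So the bilinear form of $\cN_b$ satisfies
\[
0\le\cN_b(u,u^\pm)\le\Sigma_{j,j\pm1}=\tfrac12\big((z+\xi_{j\pm1})^{2H}-z^{2H}-\xi_{j\pm1}^{2H}\big)\le Cz .
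\]
By \eqref{energy}, $z^{2H}-\cN_b(u)$ is an integral over intervals $[s,t]$ that meet the middle gap and cover one of its neighbors. These have bounded mass under $(t-s)^{2H-4}ds\,dt$, and $|\Phi(t)-\Phi(s)|\le z$. Hence $0\le z^{2H}-\cN_b(u)\le Cz^2$. Writing $w=w_ju+w'$,
\[
\cN_b(w)\ge(z^{2H}-Cz^2)w_j^2-Cz|w_j||w'|+c|w'|^2\ge(z^{2H}-C'z^2)w_j^2+\tfrac c2|w'|^2 .
\]
Since $z^2=o(z^{2H})$, the first inequality follows.

For the second, take $w=u-(z/\xi_{j+1})u^+$. Its primitive vanishes on the first gap and satisfies $|\Phi(t)|\le Dz(a'-t)$, so $\cB_b(w)\le Cz^2$. Also $\cN_b(w)\le z^{2H}+Cz^2$. Optimizing over multiples of $w$ gives
\[
q_b^-(v)\ge\frac{(v_j-zv_{j+1}/\xi_{j+1})^2}{z^{2H}+Cz^2}.
\]
Thus $z^{-H}|v_j|\le(1+Cz^{2-2H})^{1/2}q_b^-(v)^{1/2}+D|v_{j+1}|$, and it remains to square. \qed

\subsection*{Proof of Lemma \ref{compare}}

(a) Write $\chi^2=\sum_k\phi_k$, a finite sum of nonnegative continuous functions with supports of diameter at most $\delta$. Pick $u_k$ in the support of $\phi_k$, and let $\bar\nu(f)=\sum_kf(u_k)^2\int\phi_k\,d\nu$. Each of $\chi^2\nu$ and $\bar\nu$ is at most $1+\eps$ times the other, plus the form
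\[
(1+1/\eps)\sum_k\int\phi_k\,(f-f(u_k))^2\,d\nu .
\]
This form has norm at most $C_\eps\delta^{2(\beta\wedge1)}\int\chi^2d\nu$. The same holds for $\nu_N$. Finally, $\bar\nu_N$ and $\bar\nu$ differ by at most the form $\sum_kf(u_k)^2|\int\phi_k\,d(\nu_N-\nu)|$, whose norm tends to zero in probability. Choosing $\delta$ small proves (a).

(b) Let $\rho_B$ denote the minimax risk over $\cH_B=\{f\in\cH(\beta,M):|p_f|\le B\}$. By Jensen's inequality, we may use randomized estimators. Steps II and III below apply equally to the experiment of a measure.

\medskip\noindent\textbf{I. Bounded classes.}
If $Q\le(1+\eps)Q'+E$, then
\begin{equation}\label{c1}
\rho_B(Q')\le(1+\eps)\big(\rho_B(Q)+4B^2(B+M)\|E\|^{1/2}\big).
\end{equation}
Indeed, $\rho_B(Q')\le(1+\eps)\rho_B((1+\eps)Q')$, because $\cH_B$ is stable under division by $\sqrt{1+\eps}$. The experiment $(1+\eps)Q'+E$ contains one further independent observation, with form $E$, and dominates $Q$ by (G1). By (G2), replacing this observation by pure noise costs at most $(B+M)\|E\|^{1/2}$ in total variation. Estimators may be taken in $[-B,B]$, so the loss is at most $4B^2$.

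\medskip\noindent\textbf{II. Removing the polynomial part.}
Suppose that $\E_f|\hat p-p_f|^4\le C_*^4$ on $\cH(\beta,M)$. We claim that
\begin{equation}\label{c2}
\rho(Q)\le\rho_B(Q)+4\big((\ell+1)C_*+C_*^4\big)B^{-1/2}.
\end{equation}
Shift the lattice $B\mathbb Z^{\ell+1}$ of coefficients by an independent uniform vector, and let $p^\circ$ be the lattice point nearest to $p$. Then $\PP_f(\hat p^\circ\ne p_f^\circ)\le(\ell+1)C_*/B$. Subtract the signal of $\hat p^\circ$ from the data, apply an estimator for $\cH_B$, and add back $\hat p^\circ(0)$. Project the result onto the interval of radius $B^{1/4}$ around $\hat p(0)$.

Let $Z=|\hat p(0)-f(0)|$. If $Z\le B^{1/4}$ and $\hat p^\circ=p_f^\circ$, the loss is at most that of the chosen estimator at the parameter $f-p_f^\circ\in\cH_B$. If $Z\le B^{1/4}$ and $\hat p^\circ\ne p_f^\circ$, it is at most $4B^{1/2}$. If $Z>B^{1/4}$, it is at most $4Z^2\le4Z^4B^{-1/2}$. This proves \eqref{c2}.

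\medskip\noindent\textbf{III. Localization.}
Given $B$ and $\eps$, there is a cut-off $\chi$ such that, for all $Q$,
\begin{equation}\label{c3}
\rho_B(Q^\chi)\le(1+\eps)^2\rho(Q).
\end{equation}
Take $\chi(u)=\chi_0(\delta\log(1+u^2))$, where $\chi_0$ is a cut-off with $\chi_0(0)=1$ and $0<\delta\le1$. Then $|\chi^{(k)}(u)|\le C\delta(1+|u|)^{-k}$ for $1\le k\le\ell+1$. Let $f\in\cH_B$ and $\omega=\beta-\ell$. By \eqref{growth}, the derivative of $(\chi f)^{(\ell)}-\chi f^{(\ell)}$ is bounded by $C\delta(1+|u|)^{\omega-1}$. So this function is $\omega$-H\"older with constant $C\delta$. For $|u|\le|u'|$,
\[
|f^{(\ell)}(u)|\,|\chi(u')-\chi(u)|\le C\delta\int_{|u|}^{|u'|}(1+t)^{\omega-1}dt\le C\delta|u'-u|^\omega .
\]
Hence $[\chi f]\le M+C\delta\le(1+\eps)M$ for small $\delta$, while $(\chi f)(0)=f(0)$. The minimax risk of $Q$ over $\cH(\beta,(1+\eps)M)$ equals $(1+\eps)^2\rho((1+\eps)^2Q)\le(1+\eps)^2\rho(Q)$. This proves \eqref{c3}.

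\medskip\noindent\textbf{IV. Conclusion.}
Choose $C_*$ so that both pilots obey the bound of Step II with probability close to one. On that event both risks are at most $C_*^2$. Given $\eps$, choose $B$ so that the error in \eqref{c2} is at most $\eps$, and then choose $\chi$ as in \eqref{c3}. Apply \eqref{sandwich} with a tolerance so small that the error in \eqref{c1} is at most $\eps$. For large $N$, with probability close to one,
\begin{align*}
\rho(Q_N)-\eps&\le\rho_B(Q_N)\le(1+\eps)\big(\rho_B(\chi^2\mu_N)+\eps\big)\le(1+\eps)^3\big(\rho(\mu_N)+\eps\big),\\
\rho(\mu_N)-\eps&\le\rho_B(\chi^2\mu_N)\le(1+\eps)\big(\rho_B(Q_N^\chi)+\eps\big)\le(1+\eps)^3\big(\rho(Q_N)+\eps\big).
\end{align*}
The second line also uses $\chi^2\mu_N\le\mu_N$. Let $\eps\to0$. \qed

\subsection*{Proof of Proposition \ref{slow}}

The inequality $s_*<2\beta/(2\beta+1)$ is equivalent to $(2H-1)(2\beta+1)>1-\nu$, which follows from Assumption~\ref{A3}.

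For a compactly supported step function $G$, put $\mathcal S(G)=\iint(G(t)-G(u))^2|t-u|^{-2H}dt\,du$. By Plancherel's theorem, $\mathcal S(G)$ and $w^\top\Sigma w$ are constant multiples of $\int|\widehat G(y)|^2|y|^{2H-1}dy$ and $\int|\widehat\varphi_w(y)|^2|y|^{1-2H}dy$. Hence
\begin{equation}\label{dual}
\Big(\int\varphi_wG\Big)^2\le C\,\mathcal S(G)\;w^\top\Sigma w .
\end{equation}
We take $G(t)=\chi((X_{\lfloor t\rfloor/N}-x)/b)$ on $[0,N+1)$ and zero elsewhere. We shall choose $\chi$ and the width $b=b_N$ so that
\begin{equation}\label{G}
\mathcal S(G)=O_\PP(b^{-2\beta}),\qquad N^sb^{2\beta}\to\infty .
\end{equation}
If $\nu=0$, take $\chi\equiv1$ and $b^{2\beta}=N^{2H-2}$. Then $\mathcal S(G)=C(N+1)^{2-2H}$, and \eqref{G} holds.

If $\nu>0$, let $\chi$ be a cut-off equal to one on $[-2,2]$. For $\gamma<H_1$, define $b$ and $T$ by $b^{2\beta+1-(2H-1)/\gamma}=N^{2H-2}$ and $T=Nb^{1/\gamma}$. For $\gamma$ close to $H_1$ we have $\gamma>1/2$, $N^sb^{2\beta}\to\infty$ and $b\ge N^{-1/(2\beta+1)}\ge N^{-\gamma}$, so that $T\ge1$. Since $2H<2$,
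\[
\mathcal S(G)\le C\sum_{i:\,G(i)\ne0}\ \sum_{j\in\mathbb Z\setminus\{i\}}(G(i)-G(j))^2|i-j|^{-2H}.
\]
By Lemma~\ref{design}(a) for the grid, there are $O_\PP(Nb)$ indices $i$ in the outer sum. For each of them, the terms with $0\le j\le N$ sum to at most
\[
C(1+W^2)\sum_{k\ge1}\big(1\wedge(k/T)^{2\gamma}\big)k^{-2H}\le C(1+W^2)T^{1-2H}.
\]
The other terms sum to at most $Cd_i^{1-2H}$, where $d_i=1+\min(i,N-i)$. This is at most $CT^{1-2H}$ if $d_i>T$, and the indices with $d_i\le T$ contribute at most $CT^{2-2H}\le CNbT^{1-2H}$ in total. Since $NbT^{1-2H}=b^{-2\beta}$, \eqref{G} follows.

(a) The function $r=cb^\beta\chi((\cdot-x)/b)$ lies in $\cH(\beta,M)$ for small $c$. On the grid, its mean vector satisfies $\langle v,w\rangle=cb^\beta\int\varphi_wG$. By \eqref{dual} and \eqref{G}, $v^\top\Sigma^{-1}v=O_\PP(1)$. The two-point bound between $r$ and $0$, with (G2), gives $b^{2\beta}/R_N=O_\PP(1)$.

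(b) Let $b'=N^{-a}$ and $w_i=\xi_iK_i/\sum_j\xi_jK_j$. Suppose first that $b'\ge b$. Take a cut-off $\phi$ with $\phi(0)=0$ and $\int\phi K>0$, and let $r=c(b')^\beta\phi((\cdot-x)/b')$. By Lemma~\ref{design}(b), the conditional bias divided by $(b')^\beta$ has a positive limit, which proves the claim.

Suppose now that $b'<b$. By (P1), a.s.\ for large $N$, $G=1$ on $[S_i,S_i+1)$ whenever $w_i>0$. So Lemma~\ref{design}(b) gives
\[
\int\varphi_wG\ge\sum_iw_i(\xi_i\wedge1)\longrightarrow\E[\xi(\xi\wedge1)]>0 .
\]
By \eqref{dual} and \eqref{G}, the conditional variance satisfies $b^{2\beta}/(w^\top\Sigma w)=O_\PP(1)$. \qed

\subsection*{Proof of Proposition \ref{decouple}}

Let $\chi$ be supported in $[-A,A]$. Fix $\eps>0$ and $\gamma$ with $1/(2\beta+1)<\gamma<H_1$. For fixed $k$ we have $\tau_{n-k}\to1$ a.s., and $X_1\ne x$ a.s. So $|U_i|\to\infty$ for the last $k$ indices, and blocks cut short by the end of the sample can be ignored.

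\medskip\noindent\textbf{I. The case $\E\xi^{-2H}<\infty$.}
Cut the indices into consecutive blocks of size $m$. Call a block \emph{tame} if all its gaps lie in $[1/D,D]$. Let $U_b$ be the value of $U_i$ at the first index of $b$, and put
\[
\nu_N^\pm=h^{2\beta}\sum_{b\ \rm tame}J_b^\pm\delta_{U_b},\qquad I^\pm=m^{-1}\E[J_m^\pm\ind_{\rm tame}].
\]
By Lemma~\ref{design}(b), $\nu_N^\pm$ converges to $c_0I^\pm L\,du$ in the sense of Lemma~\ref{compare}(a).

Inside a tame block, $|U_i-U_b|\le\omega_N:=W(mD/N)^\gamma/h$. Here $\omega_N\to0$, because $h$ has order $N^{-1/(2\beta+1)}$. On such a block, $q_b^\pm(v)\le C|v|^2$ by Lemma~\ref{bracket}. Therefore, for $F=f$ or $F=\chi f$, and $|U_b|\le A+1$,
\[
\big|q_b^\pm(v_F)^{1/2}-|F(U_b)|(J_b^\pm)^{1/2}\big|^2\le q_b^\pm\big(v_F-F(U_b)\one\big)\le C\omega_N^{2(\beta\wedge1)}\|f\|^2 .
\]
There are $O_\PP(Nh)=O_\PP(h^{-2\beta})$ such blocks. So the middle terms, summed and multiplied by $h^{2\beta}$, give a form whose norm tends to zero in probability.

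The lower bound of Lemma~\ref{bracket} now gives $\chi^2\nu_N^-\preceq Q_N$. Its upper bound, with the blocks that are not tame split into singletons, gives
\[
Q_N^\chi\le(1+\eps)\chi^2\nu_N^++E_N+E_N',\qquad E_N'(f)=\kappa^{-1}\sum_{i\text{ not in a tame block}}\lambda_i(\chi f)(U_i)^2,
\]
where $\|E_N\|\to0$ in probability. By Lemma~\ref{design}(a),
\[
\limsup_N\E\|E_N'\|\le C\,\E[\xi_0^{-2H}\ind_{\{\text{the first block is not tame}\}}],
\]
with $C$ independent of $D$. By Lemma~\ref{close}, we can choose $m$ and then $D$ so that this bound and $|I^\pm/I-1|$ are as small as we like. Lemma~\ref{compare}(a) then yields \eqref{sandwich}.

\medskip\noindent\textbf{II. The case $\E\xi^{-2H}=\infty$.}
Now $Nh^{2\beta+1}\to0$. Fix $D$ and take $\delta$ from Lemma~\ref{short}. Call $j\ge1$ \emph{isolated} if $\xi_j\le\delta$ and $\xi_{j-1},\xi_{j+1},\xi_{j+2}\in[1/D,D]$. The triples $\{j-1,j,j+1\}$ around isolated indices are disjoint. Split $\{i<n:|U_i|\le A\}$ into the set $\mathcal J$ of isolated indices and the rest $\mathcal J'$. Define
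\[
E_N^{(1)}(f)=\sum_{i\in\mathcal J'}\lambda_if(U_i)^2,\quad
E_N^{(2)}(f)=h^{2\beta}\sum_{i<n}(\chi f)(U_i)^2,\quad
E_N^{(3)}(f)=h^{2\beta}\sum_{j\in\mathcal J}f(U_{j+1})^2 .
\]
Partition the sample into the triples around $\mathcal J$ and singletons. Lemmas~\ref{bracket} and~\ref{short} give
\begin{align*}
Q_N^\chi&\le(1+\eps)\chi^2\mu_N+\kappa^{-1}E_N^{(1)}+C_{\eps,D}E_N^{(2)},\\
\chi^2\mu_N&\le(1+\eps)Q_N+E_N^{(1)}+C_{\eps,D}E_N^{(3)} .
\end{align*}

Let $p_D=\PP(\xi\notin[1/D,D])$. For $i\ge1$, independence and \eqref{h} give
\[
\E\big[(1\wedge\lambda_i)\ind_{\{i\text{ not isolated}\}}\big]\le h^{2\beta}\delta^{-2H}+3p_D/(Nh).
\]
Also $\E[1\wedge\lambda_0]=1/(Nh)$. By Lemma~\ref{design}(a), $\limsup_N\E[1\wedge\|E_N^{(1)}\|]\le Cp_D$, with $C$ independent of $D$ and $\delta$. Next, $\|E_N^{(2)}\|=O_\PP(Nh^{2\beta+1})\to0$. Finally, $|U_{j+1}|\le A+WN^{-\gamma}/h$ for $j\in\mathcal J$. By \eqref{growth},
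\[
\|E_N^{(3)}\|=O_\PP\big(Nh\,(h+N^{-\gamma})^{2\beta}\big)\to0,
\]
since $h$ and $N^{-\gamma}$ are both $o(N^{-1/(2\beta+1)})$. Taking $D$ large proves \eqref{sandwich}. \qed

\subsection*{Proof of Theorem \ref{T1}}

\noindent\textbf{I. The upper bound in (i).}
By \eqref{h} and Chebyshev's association inequality, $\PP(\xi\le u_0)\le Nh\,\E g_+\le1$. Also $u_1\E g_-\le\E[\xi g_-]=\E[\xi g_+]\le u_0\E g_+$. Consequently
\begin{equation}\label{gm}
c\le Nh\,\E g\le Nh\,\E|g|\le C,\qquad |g|\le C .
\end{equation}
The association inequality for the measure $g_+(\xi)\,d\PP$ gives
\[
\E[g_+\xi]\,\E[g_+\xi^{2H-1}]\le\E g_+\;\E[g_+\xi^{2H}]\le h^{2\beta}/(Nh).
\]
Moreover, $c_N\le C\,\E[g_+\xi]\le C\,\E[g_+\xi^{2H-1}]$ and $\E[g_+^2\xi^{2H}]\le h^{2\beta}\E g_+$. So the bracket in Lemma~\ref{weights} is at most $Ch^{2\beta}/(Nh)$. With Lemma~\ref{design}(a),
\begin{equation}\label{var}
\E\Big|\sum_{i<n}K(U_i/A)g(\xi_i)z_ie_i\Big|^2\le CAh^{2\beta}.
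\end{equation}

The matrix $\mathbf G_A$ equals $\E g\cdot\sum_{i<n}K(U_i/A)z_iz_i^\top$ plus a martingale sum whose entries have variance at most $CA$. By \eqref{gm} and Lemma~\ref{design}(b), the least eigenvalue of the first term is at least $cAL+o_\PP(1)$. These constants do not depend on $A$, so $\hat A=O_\PP(1)$ on $\{L>0\}$.

Fix $A$, and define $\vartheta$ as the coefficient vector of $u\mapsto h^\beta p_f(Au)$. On $\{\mathbf G_A\ge\mathrm{Id}\}$, the error $\hat\vartheta_A-\vartheta$ is conditionally Gaussian. By Taylor's formula, its mean has norm at most
\[
CM(Ah)^\beta\sum_{i<n}K(U_i/A)|g(\xi_i)|=O_\PP(h^\beta),
\]
uniformly in $r$. Its variance is $O_\PP(h^{2\beta})$ by \eqref{var}. Since $\hat A$ is $\mathcal D$-measurable and bounded in probability, the upper bound follows. We have also shown that $Q_N$ has a pilot. The same estimator is a pilot under independent errors, where only the diagonal terms of \eqref{var} remain.

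\medskip\noindent\textbf{II. The lower bound in (i).}
Let $\chi$ be a cut-off supported in $[-1,1]$ with $\chi(0)=1$. For a small $c$ and all $a\in(0,1]$, the function $f_a=ca^\beta\chi(\cdot/a)$ lies in $\cH(\beta,M)$. By Lemma~\ref{design}(a) and \eqref{h},
\[
\limsup_N\PP\Big(\sum_{i<n,\,|U_i|\le a}\lambda_i\ge1\Big)\le\limsup_N\E\sum_{i<n,\,|U_i|\le a}(1\wedge\lambda_i)\le Ca .
\]
Outside this event, Lemma~\ref{bracket} gives $Q_N(f_a)\le c^2/\kappa$. The two-point bound then gives $\rho(Q_N)\ge c'a^{2\beta}$. As $a$ is arbitrary, (i) is proved.

\medskip\noindent\textbf{III. Part (ii) and the first claim of (iii).}
The measure $c_0IL\,du$ has a pilot, namely polynomial least squares on $[-1,1]$. Thus in both cases, Proposition~\ref{decouple} and Lemma~\ref{compare}(b) give $\rho(Q_N)-\rho(\mu_N)\to0$ in probability. Together with Step II, this proves the first claim of (iii).

The substitution $f=t^\beta\tilde f(\cdot/t)$ shows that $\rho(c\,du)=c^{-2\beta/(2\beta+1)}\rho(du)$. With Lemma~\ref{close} and $Nh^{2\beta+1}\to c_0$, this proves (ii).

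\medskip\noindent\textbf{IV. The stable limit.}
Put $\alpha=\theta/(2H)$, so that $\PP(\xi^{-2H}>y)\sim c_\xi y^{-\alpha}$. Integrating this tail gives, as $t\downarrow0$,
\[
\E[1\wedge t\xi^{-2H}]\sim\frac{c_\xi t^\alpha}{1-\alpha},\qquad
\psi(t):=-\log\E e^{-t\xi^{-2H}}\sim c_\xi\Gamma(1-\alpha)t^\alpha .
\]
In particular, $c_\xi Nh^{1+2\alpha\beta}\to1-\alpha$. For $0\le\phi\in C_c(\R)$, let $V_k=\sum_{i<k}\psi(h^{2\beta}\phi(U_i))$. By Lemma~\ref{design}(b),
\[
V_n\longrightarrow V:=(1-\alpha)L\,\Gamma(1-\alpha)\int\phi^\alpha\quad\text{in probability.}
\]
The process $\exp(V_k-V-\sum_{i<k}\lambda_i\phi(U_i))$ is an $(\cF_k)$-martingale starting from $e^{-V}$, and $V_{k+1}$ is $\cF_k$-measurable. Stop it at the first $k$ for which $k=n$ or $V_{k+1}>V+1$. The stopped process is bounded by $e$, and its final value differs from $\exp(-\int\phi\,d\mu_N)$ by $o_\PP(1)$. Hence
\[
\E\big[Ze^{-\int\phi\,d\mu_N}\big]\longrightarrow\E\big[Ze^{-V}\big]
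\]
for every bounded $X$-measurable $Z$.

By the Laplace functional criterion (Kallenberg, 2017, Chapter 4), $(L,\mu_N)$ converges in law to $(L,\Lambda')$, with the vague topology on measures. Given $L$, the measure $\Lambda'$ is $\Lambda_\alpha$ with its intensity multiplied by $l=(1-\alpha)L$. By Skorokhod's theorem, we may assume that the convergence is almost sure.

The limit has full support. So polynomial least squares weighted by a fixed cut-off is a pilot for $\Lambda'$ and for the sequence $\mu_N$, whose Gram matrices converge to an invertible one. Both parts of Lemma~\ref{compare}, applied to each realization, give $\rho(\mu_N)\to\rho(\Lambda')$.

The substitution $f=t^\beta\tilde f(\cdot/t)$ maps an atom $(u,y)$ to $(u/t,t^{2\beta}y)$, which multiplies the intensity by $t^{1+2\alpha\beta}$. Given $L$, the variable $\rho(\Lambda')$ therefore has the law of $l^{-2\beta/(1+2\alpha\beta)}\rho(\Lambda_\alpha)$. Now use $R_N=h^{2\beta}(\rho(\mu_N)+o_\PP(1))$ and $c_\xi NLh^{1+2\alpha\beta}\to l$. Since $2\beta/(1+2\alpha\beta)=2\beta H/(\beta\theta+H)$, this proves (iii). \qed

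\subsection*{Proof of Theorem \ref{T2}}

The design is observed and has the same law in all the experiments. It is enough to give randomizations, depending on the observed design, whose conditional total variation errors tend to zero in probability uniformly in $r$.

Let $\gamma=(1+2H_1)/4\in(1/2,H_1)$ and $a=(2\gamma-1)/12$. Let $k$ be the largest power of three not exceeding $N^a$. Cut the indices into blocks of size $m\le k$, and collect the blocks into groups of $k$. Merge the leftover indices into the last group, so that every group has between $mk$ and $2mk$ indices.

With probability tending to one, $N/2\le n\le2N$ and $\max_{i\le2N}\xi_i\le N^{1/2}$. The time spans $T_j$ of the groups then satisfy $T_j\le2k^2N^{-1/2}$ and $\sum T_j\le1$. Let $v=(r(X_{\tau_i}))_{i<n}$, and let $\bar v$ repeat the first coordinate of $v$ throughout each group. For $r\in\cH(1,M)$,
\begin{equation}\label{step}
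|v-\bar v|^2\le2k^2M^2W^2\sum_jT_j^{2\gamma}\le CW^2k^4N^{-(\gamma-1/2)}\le CW^2k^{-2}.
\end{equation}

\medskip\noindent\textbf{I. Part (i).}
There are fixed $m$ and $D$ with $\E[J_m^-\ind_{\rm tame}]>cm$. If $I<\infty$, this follows from Lemma~\ref{close}. If $I=\infty$, Lemma~\ref{short} with $v=\one$ gives $\E J_3^-=\infty$, so we can take $m=3$.

Let $q=\sum_{b\ \rm tame}q_b^-$, summed over complete blocks. By Lemma~\ref{bracket} and (G1), $\cE_N$ can be randomized to the experiment $q$. Since $q\le C|\cdot|^2$, by \eqref{step} and (G2) we may replace $v$ by $\bar v$ at vanishing cost, both in $q$ and in $\cW_N(c)$.

The variables $J_b^-\ind_{\rm tame}$ are i.i.d.\ and bounded. Apply Hoeffding's inequality to all runs of between $k$ and $2k$ blocks among the first $2N$ indices. With probability tending to one, $q(\bar v)\ge c|\bar v|^2$ for all vectors $\bar v$ that are constant on groups. Now (G1), applied on this subspace, proves (i).

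\medskip\noindent\textbf{II. A two-sided bound.}
Suppose that $1/\xi$ has all moments, and take $m=k$. With probability tending to one, $\max_{i\le2N}\xi_i^{-2H}\le k^{1/2}$, and then $\Sigma^{-1}\le\kappa^{-1}k^{1/2}\,\mathrm{Id}$. By \eqref{step}, we may replace $v$ by $\bar v$ in $\cE_N$ itself.

The variables $J_b^\pm/k$ are i.i.d.\ across blocks, and each of their moments is bounded uniformly in $k$. By Rosenthal's inequality, their average over a run of between $k$ and $2k$ blocks is within $k^{-1/4}$ of its mean, except with probability $C_pk^{-p/4}$ for any $p\ge2$. For large $p$, a union bound covers all runs among the first $2N$ indices. An incomplete last block has $J_b^+\le\kappa^{-1}k^{3/2}$, while its group has at least $k^2$ indices.

Lemmas~\ref{bracket} and~\ref{close} therefore give, with probability tending to one,
\[
(I-\eps_N)|\bar v|^2\le\bar v^\top\Sigma^{-1}\bar v\le(I+\eps_N)|\bar v|^2,\qquad \eps_N=CN^{-a\eta},
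\]
for all $\bar v$ that are constant on groups. By (G1),
\begin{equation}\label{two}
\delta(\cE_N,\cW_N(I-\eps_N))\to0,\qquad \delta(\cW_N(I+\eps_N),\cE_N)\to0 .
\end{equation}
This proves the first claim of (ii).

\medskip\noindent\textbf{III. Equivalence.}
Let $\beta>\beta_0:=1/(4a\eta)$ and $d=\lceil N^{1/(2\beta)}\log N\rceil$. Divide the range of the observed covariates into $d$ equal intervals. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the vectors $(p(X_{\tau_i}))_{i<n}$, where $p$ is a polynomial of degree at most $\ell$ on each interval. Uniformly over $r\in\cH(\beta,M)$, we have $|v-\Pi v|^2=O_\PP(Nd^{-2\beta})\to0$.

Let $c,c'\in[I-\eps_N,I+\eps_N]$. Given data $y$ from $\cW_N(c)$, output $\Pi y+(\mathrm{Id}-\Pi)Z/\sqrt{c'}$, where $Z$ is an independent standard Gaussian vector. The rank of $\Pi$ is at most $(\ell+1)d$. By (G2) and Pinsker's inequality, the output is within $C(|v-\Pi v|+\eps_N\sqrt d)$ of $\cW_N(c')$ in total variation. This tends to zero because $\beta>\beta_0$. So $\cW_N(I-\eps_N)$, $\cW_N(I)$ and $\cW_N(I+\eps_N)$ are asymptotically equivalent, and \eqref{two} completes the proof. \qed

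\section{Application to Common Sampling Schemes}\label{examples}

Let $\xi$ have the Gamma law with mean one and shape $\theta$, so that $\PP(\xi\le u)\sim\theta^\theta u^\theta/\Gamma(\theta+1)$. Solving \eqref{h}, Theorem~\ref{T1} shows that the minimax risk has order
\[
\begin{cases}
N^{-2\beta/(2\beta+1)},&\theta>2H,\\
(N\log N)^{-2\beta/(2\beta+1)},&\theta=2H,\\
N^{-2\beta H/(\beta\theta+H)},&\theta<2H.
\end{cases}
\]
Poisson sampling is the case $\theta=1$, which always lies in the third regime. Its risk is $o_\PP(1/N)$ as soon as $\beta>H/(2H-1)$. Non-constant gaps that are bounded away from zero lie in the first regime, however small their variance. In that regime, Lemma~\ref{close} bounds $I$ from both sides by expectations over finitely many gaps.

Table~\ref{tab} evaluates the exponents at the Hurst indices used in the simulations of Roa et al.\ (2026). Stronger memory lowers the upper bound for the grid and for the wN-W estimator, but raises the optimal exponent under Poisson sampling.

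\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & $H_2=0.60$ & $H_2=0.75$ & $H_2=0.90$\\ \hline
Regular grid, any estimator (at most) & 0.607 & 0.478 & 0.200\\
Any gap law, wN-W estimator (at most) & 0.607 & 0.478 & 0.200\\
Gamma gaps with $\theta=2$, minimax & 0.667 & 0.667 & 0.667\\
Poisson sampling, minimax & 0.750 & 0.857 & 0.947\\
Gamma gaps with $\theta=1/2$, minimax & 1.091 & 1.200 & 1.286\\ \hline
\end{tabular}
\caption{The exponent $s$ in the mean squared error $N^{-s}$, for $\beta=1$ and $H_1=0.55$, rounded to three decimals. The first two rows come from Proposition~\ref{slow} and the others from Theorem~\ref{T1}.}
\label{tab}
\end{table}

\begin{rem}
The i.i.d.\ rate can be reached without knowing either Hurst index. In \eqref{est}, take $h=N^{-1/(2\beta+1)}$ and $g_+=h^{2\beta}\ind_{(0,u_0]}$. Then \eqref{gm} and \eqref{var} still hold, so the risk is $O_\PP(N^{-2\beta/(2\beta+1)})$ under every gap law satisfying Assumption~\ref{A1}.
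\end{rem}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Araya, H., N. Bahamonde, L. Ferm\'in, T. Roa, and S. Torres (2023). On the consistency of the least squares estimator in models sampled at random times driven by long memory noise: the renewal case. \emph{Statist. Sinica} 33, 1--26.

Armstrong, S. and C. Smart (2016). Quantitative stochastic homogenization of convex integral functionals. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49.

Berman, S. (1973). Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23.

Bourguin, S. and C. Tudor (2012). Asymptotic theory for fractional regression models via Malliavin calculus. \emph{J. Theoret. Probab.} 25. arXiv:1004.0680.

Brown, L. and M. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24.

Dal Maso, G. and L. Modica (1986). Nonlinear stochastic homogenization and ergodic theory. \emph{J. Reine Angew. Math.} 368.

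Donoho, D. and M. Low (1992). Renormalization exponents and optimal pointwise rates of convergence. \emph{Ann. Statist.} 20.

Hall, P. and J. Hart (1990). Nonparametric regression with long-range dependence. \emph{Stochastic Process. Appl.} 36.

Kaj, I. and M. Taqqu (2008). Convergence to fractional Brownian motion and to the Telecom process: the integral representation approach. In \emph{In and Out of Equilibrium 2}. Birkh\"auser.

Kallenberg, O. (2017). \emph{Random Measures, Theory and Applications}. Springer.

Karlsen, H., T. Myklebust, and D. Tj\o stheim (2007). Nonparametric estimation in a nonlinear cointegration type model. \emph{Ann. Statist.} 35, 252--299.

K\"unsch, H., J. Beran, and F. Hampel (1993). Contrasts under long-range correlations. \emph{Ann. Statist.} 21, 943--964.

Ould Haye, M. and A. Philippe (2024). Asymptotics for irregularly observed long memory processes. arXiv:2409.09498.

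Philippe, A. and M.-C. Viano (2010). Random sampling of long-memory stationary processes. \emph{J. Statist. Plann. Inference} 140. arXiv:0810.1718.

Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.

Roa, T., M. Slaoui, and S. Torres (2026). Asymptotic consistency of a weighted Nadaraya-Watson estimator driven by fractional Brownian motion at random times. arXiv:2611.14737.

Robinson, P. and F. Hidalgo (1997). Time series regression with long-range dependence. \emph{Ann. Statist.} 25, 77--104.

Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. \emph{Ann. Statist.} 42, 2557--2585.

Sued, M., S. Torres, and C. Tudor (2013). Nonparametric regression with non-Gaussian long memory. \emph{Commun. Stoch. Anal.} 7.

Wang, Q. and P. Phillips (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. \emph{Econometric Theory} 25, 710--738.

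Yang, Y. (2001). Nonparametric regression with dependent errors. \emph{Bernoulli} 7, 633--655.

\endgroup
\end{document}
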